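\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bD}{\mathbb{D}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Qlo}{\underline{Q}}
\newcommand{\Qup}{\overline{Q}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Var}{Var}

\title{Cutting a Manifold into a Cube:\\ A Short Proof of the Representation Gap Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

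\begin{document}

\maketitle

\begin{abstract}
The representation gap measures how closely the outputs of a generative model cover the data manifold. \citet{perera} showed that for an equivariant model trained on $n$ points, chosen at random or optimally, it is equivalent to a constant times $n^{-2/d}$, where $d$ is the dimension of the orbit space. Their argument invokes Zador's theorem on manifolds, whose standard proof optimizes the allocation of points among small cells and treats the upper and lower bounds separately. We give a self-contained proof that does neither. We cut the orbit space into pieces, rescale each by a power of the density, and reassemble them into a single cube. One inequality, applied to this map and to its inverse, gives both bounds. The random case follows from the mean of the uncovered mass and the sign of a covariance. We obtain the full theorem with explicit constants, with convergence in $L^1$, and without assuming that the orbits have equal volume.
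\end{abstract}

\section{Introduction}

A generative model that memorizes a dataset $\bD$ and respects a symmetry group $G$ can produce every point of the orbits $G(\bD)$. Its quality then depends on a geometric question: how far is a typical point of the data manifold $\Omega$ from these orbits? \citet{perera} call the mean squared distance the \textit{representation gap}. Their main result (Theorem 3 there, detailed in their Propositions 1--3 and 5) gives its exact asymptotic behavior for \textit{i.i.d.} datasets and for optimal ones. In both cases it is a constant times $n^{-2/d}$, with $n=|\bD|$ and $d=\dim\Omega/G$.

Most of the work behind this statement lies in the optimal case, which they deduce from the Riemannian version of Zador's theorem \citep{zador,gruber}. The usual proofs of that theorem divide the space into cells and determine how many points each cell should receive. They must then show that no other configuration does better.

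We avoid this problem by transporting configurations as a whole. After a local rescaling that absorbs the density, the space can be cut up and rearranged into a uniform cube, and the cuts have no first-order effect on the gap. The rearrangement is invertible, so the lower bound is the same statement as the upper bound. Our contributions are the following.

\textbf{We prove the optimal law by a direct comparison with a cube.} The proof consists of three short lemmas. It contains no allocation problem, no extraction of subsequences and no intermediate Euclidean theorem for general densities.

\textbf{We prove the \textit{i.i.d.} law from one mean and one covariance inequality.} This is a streamlined form of a known moment argument, and it gives convergence in $L^1$.

\textbf{We recover the theorem at full strength.} Only textbook measure theory and Riemannian geometry are assumed. We use no result of \citet{perera}, of quantization theory or of point process theory.

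\section{Related work}

\textbf{Optimal quantization.} The Euclidean asymptotics go back to \citet{zador} and \citet{bucklewwise}, with a complete proof in \citet{grafluschgy}. Manifolds are treated by \citet{gruber}, \citet{kloeckner} and \citet{iacobelli}. These proofs pass from one cube to unions of cubes by optimizing the allocation of points, and recent extensions keep this scheme \citep{dimarco}. We borrow three of their elementary devices: the self-similarity of the cube, the decomposition of charts into cubes, and the addition of a sparse net to control a set of small mass \citep[Lemma 3.3]{kloeckner}. In contrast with these works, we never estimate the error of an individual cell.

\textbf{Companding.} In dimension one, it is classical to reduce a density to the uniform one by a change of variable, called a compander \citep{bennett,panterdite}. \citet{gersho} observed that in higher dimension such a map would have to be conformal with a prescribed scale factor, which is generally impossible; see \citet[Section 1.2]{aydin} for this history. Piecewise rescaling has been used to construct quantizers \citep{kuhlmann}. Our proof returns to the compander idea. We allow countably many cuts and a small distortion, which removes Gersho's obstruction, and we use the inverse map to prove optimality.

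\textbf{Random quantization.} \citet{cohort} proved laws of large numbers for the error of \textit{i.i.d.} points in $\bR^d$. Closest to our argument, \citet[Theorem 3]{krieg} treat uniform points on a compact manifold by computing the limit of every moment, using the disjointness of small balls. We use disjointness only to bound the variance of the uncovered mass, a quantity known as vacancy in coverage theory \citep{hall}.

\section{An illustrative example}

We begin with the quantity under study. Throughout, $\rho$ denotes geodesic distance and $\rho(y,S)=\inf_{z\in S}\rho(y,z)$.

\begin{definition}[Representation gap, after \citealp{perera}]
Let $p$ be a probability density on $\Omega$, and let $\Omega_f\subset\Omega$ be the set of outputs of a model $f$. The representation gap is
\begin{equation*}
    \cR(\Omega,\Omega_f)=\int_\Omega\rho(y,\Omega_f)^2\,p(y)\dd y\;.
\end{equation*}
We write $\cR_n$ for its value when $f$ is trained on $n$ \textit{i.i.d.} samples from $p$, and $\cR_n^*$ for its infimum over all datasets $\bD\subset\Omega$ of size $n$.
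\end{definition}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.8]
  \fill[blue!25] (0,0) rectangle (1,1);
  \draw (0,0) grid (3,2);
  \node at (0.5,0.5) {$16$};
  \foreach \x/\y in {1.5/0.5,2.5/0.5,0.5/1.5,1.5/1.5,2.5/1.5} \node at (\x,\y) {$1$};
  \draw[<->,thick] (3.7,1) -- (5.3,1);
  \begin{scope}[xshift=6cm]
    \draw (0,0) grid (3,3);
    \filldraw[fill=blue!25] (0,0) rectangle (2,2);
    \foreach \x/\y in {1/1,2.5/0.5,2.5/1.5,0.5/2.5,1.5/2.5,2.5/2.5} \node at (\x,\y) {$1$};
  \end{scope}
\end{tikzpicture}
\caption{A weighted rectangle rearranged into a uniform square. The numbers are the weights.}
\label{fig:example}
\end{figure}

Take $\Omega_f=\bD$ and let $\Omega$ be the rectangle of Figure \ref{fig:example}, where $p$ is the displayed weight divided by $21$. Doubling a square multiplies squared distances by $4$ and areas by $4$. A configuration in the unit square of weight $16$ therefore costs exactly as much as its dilate in a $2\times2$ square of weight $1$. This larger square and the five remaining cells fit together into a $3\times3$ square.

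Configurations can now be carried between the rectangle and the square, in either direction, and their cost changes only near the cuts. This suggests that $\cR_n^*$ is asymptotically $3^4/21$ times the optimal gap of the unit square. We never had to decide how many points the heavy cell receives. In dimension $d$, a dilation by $\lambda$ multiplies the cost by $\lambda^{d+2}$, so the right scale factor is the density to the power $1/(d+2)$. The next section turns this observation into a proof of the optimal half of the following result.

\begin{theorem}[Representation gap law -- informal statement]
See Theorem \ref{thm:main}. If $\Omega_f=G(\bD)$ and $d=\dim\Omega/G$, then $n^{2/d}\cR_n$ and $n^{2/d}\cR_n^*$ converge to positive constants, determined by the metric and the data distribution on $\Omega/G$.
\end{theorem}

\section{Theoretical results}

\subsection{Preliminaries}\label{sec:preliminaries}

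Fix $d\geq1$. A \textit{weighted space} $(X,\mu)$ is a Euclidean $d$-cube or a compact connected Riemannian $d$-manifold, possibly with boundary, together with a measure $\mu=q\dd x$ whose density $q$ is continuous and positive. The total mass is arbitrary. We write $|E|$ for the volume of a region $E$, $B(x,r)$ for a closed ball, and $v_d$ for the volume of the Euclidean unit ball. We set
\begin{equation*}
    \cR(X,S)=\int_X\rho(x,S)^2\dd\mu(x)\;,\qquad Q_n(X)=\min_{S\subset X,\;1\leq\#S\leq n}\cR(X,S)\;,
\end{equation*}
where the minimum exists by compactness. The lower and upper limits of $n^{2/d}Q_n(X)$ are denoted by $\Qlo(X)$ and $\Qup(X)$. The constants in the results are
\begin{align*}
    J_d&=\Gamma(1+2/d)\,v_d^{-2/d}\;, & \cV_d(q)&=\int_X q^{1-2/d}\dd x\;,\\
    J_d^*&=\inf_{k\geq1}k^{2/d}Q_k([0,1]^d)\;, & \cV_d^*(q)&=\Big(\int_X q^{d/(d+2)}\dd x\Big)^{1+2/d}\;.
\end{align*}
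Cubes carry Lebesgue measure unless another density is specified. We use three standard facts.

\begin{itemize}
    \item[(F1)] On a small enough ball around an interior point, normal coordinates distort distances and volumes by factors arbitrarily close to $1$. Indeed, the metric tensor is continuous and equals the identity at the center.
    \item[(F2)] There is $c>0$ such that $\mu(B(x,r))\geq cr^d$ for all $x\in X$ and $r\leq\diam X$. This follows from $\min q>0$ and a finite cover by bi-Lipschitz charts.
    \item[(F3)] There is $A=A(X)$ such that for each $m\geq1$, some set of at most $m$ points is within distance $Am^{-1/d}$ of every point of $X$. We call it an \textit{$m$-net}. To obtain one, take a maximal set with mutual distances greater than $r$. By (F2), it has $O(r^{-d})$ points.
\end{itemize}

\subsection{Rearrangement of a manifold into a cube}\label{sec:optimal}

The cube itself is handled by the classical self-similarity argument.

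\begin{lemma}[The cube]\label{lem:cube}
We have $J_d^*>0$, and $\Qlo(C)=\Qup(C)=J_d^*|C|^{1+2/d}$ for every cube $C$.
\end{lemma}

\begin{proof}
By scaling, assume $C=[0,1]^d$. Fix $k$, and let $m=\lfloor(n/k)^{1/d}\rfloor$ for $n\geq k$. Placing a reduced copy of an optimal $k$-point set in each of the $m^d$ subcubes of side $1/m$ gives $Q_n(C)\leq m^{-2}Q_k(C)$. Hence $\Qup(C)\leq k^{2/d}Q_k(C)$ for all $k$, so $\Qup(C)\leq J_d^*\leq\Qlo(C)$. Finally, $n$ balls of radius $(2nv_d)^{-1/d}$ cover at most half of $C$, so $J_d^*\geq\frac12(2v_d)^{-2/d}$.
\end{proof}

We compare other spaces with the cube through the following maps.

\begin{definition}[Piecewise compander]
A $K$-compander from $(X,\mu)$ to $(Y,\nu)$ is a finite or countable family of homeomorphisms $\psi_i:U_i\to V_i$ such that:

(i) the $U_i$ are disjoint open subsets of $X$, and the $V_i$ are disjoint open subsets of $Y$ that cover $Y$ up to a null set;

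(ii) each $\psi_i$ is $L_i$-Lipschitz, where $L_i^2\,\nu(\psi_i(E))\leq K\mu(E)$ for all Borel sets $E\subset U_i$.
\end{definition}

\begin{lemma}[Cuts are free]\label{lem:cuts}
If there is a $K$-compander from a weighted space $X$ to a weighted space $Y$, then $\Qlo(Y)\leq K\Qlo(X)$ and $\Qup(Y)\leq K\Qup(X)$.
\end{lemma}

\begin{proof}
Let $S_k$ attain $Q_k(X)$. For every $x\in X$ we have $\rho(x,S_k)\to0$, because $\rho(x,S_k)\geq2r$ implies $Q_k(X)\geq r^2\mu(B(x,r))$, while $Q_k(X)\to0$ by (F3). Call a point $\psi_i(x)$ \textit{$k$-good} if $x$ has a nearest point of $S_k$ lying in $U_i$. Since $U_i$ is open, each point of $V_i$ is $k$-good for all large $k$. By (i) and dominated convergence, the $\nu$-measure $\delta_k$ of the points of $Y$ that are not $k$-good tends to $0$.

Fix $\theta\in(0,1)$ and let $k=\lfloor\theta n\rfloor$. Let $T$ be the union of the sets $\psi_i(S_k\cap U_i)$ and of an $(n-k)$-net of $Y$, so that $\#T\leq n$. A $k$-good point satisfies $\rho(\psi_i(x),T)\leq L_i\,\rho(x,S_k)$, and every other point is within $A(n-k)^{-1/d}$ of $T$. Squaring and integrating with (ii), we get
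\begin{equation}\label{eq:transfer}
    Q_n(Y)\leq K\,Q_k(X)+\delta_k\,A^2(n-k)^{-2/d}\;.
\end{equation}
The last term is $o(n^{-2/d})$. As $n\to\infty$, the index $k$ runs through all large integers and $k/n\to\theta$. Both inequalities therefore hold with the constant $K\theta^{-2/d}$, and we let $\theta\to1$.
\end{proof}

It remains to construct the rearrangement. The packing step below is the greedy argument behind the inequality of \citet{kraft} for prefix codes.

\begin{lemma}[Every weighted space is nearly a cube]\label{lem:rearrangement}
Let $(X,\mu)$ be a weighted space and $\varepsilon>0$. Write $a\approx b$ for $e^{-\varepsilon}b\leq a\leq e^{\varepsilon}b$. There is a cube $C$ with $|C|\approx\int_Xq^{d/(d+2)}\dd x$, and there are $e^{3\varepsilon}$-companders from $X$ to $C$ and from $C$ to $X$.
\end{lemma}

\begin{proof}
\textit{Rescale.} Given an interior point $x_0$, let $\lambda=q(x_0)^{1/(d+2)}$, and let $\phi$ be $\lambda$ times a normal coordinate chart at $x_0$. By (F1) and the continuity of $q$, all points $x,z$ and Borel sets $E$ in a small closed ball around $x_0$ satisfy
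\begin{equation}\label{eq:chart}
    \|\phi(x)-\phi(z)\|\approx\lambda\,\rho(x,z)\;,\qquad
    \lambda^2|\phi(E)|\approx\mu(E)\;,\qquad
    |\phi(E)|\approx\int_Eq^{d/(d+2)}\dd x\;.
\end{equation}
Cover the interior of $X$ by the interiors $B_1,B_2,\dots$ of countably many such balls, with charts $\phi_j$ and factors $\lambda_j$. The open sets $W_j=B_j\setminus\bigcup_{l<j}\overline{B_l}$ are disjoint. They cover $X$ outside the null set $\partial X\cup\bigcup_j\partial B_j$. Let $C$ be a cube of volume $\sum_j|\phi_j(W_j)|$, so that $|C|\approx\int_Xq^{d/(d+2)}\dd x$.

\textit{Cut.} Tile $\bR^d$ by a grid of translates of $C$, and halve the mesh repeatedly. Up to a null set, each open set $\phi_j(W_j)$ is the disjoint union of the maximal open cells of these grids that it contains. Taken over all $j$, these cells have total volume $|C|$. There are thus finitely many of each size, and we can list them in order of non-increasing size.

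\textit{Pack.} Translate the listed cells, one after another, onto disjoint grid cells of $C$. This is always possible: the cells already placed have total volume less than $|C|$ and are, up to null sets, unions of grid cells of the current size, so one cell of that size is still free. The placed cells $V_i$ have total volume $|C|$, so they cover $C$ up to a null set.

If the $i$-th cell comes from $\phi_j(W_j)$, let $U_i\subset W_j$ be its preimage, and let $\psi_i:U_i\to V_i$ be $\phi_j$ followed by the translation. The $U_i$ are disjoint, open, and cover $X$ up to a null set. By Eq.~\ref{eq:chart}, condition (ii) holds with $K=e^{3\varepsilon}$ both for $\psi_i$, with $L_i=e^{\varepsilon}\lambda_j$, and for $\psi_i^{-1}$, with $L_i=e^{\varepsilon}/\lambda_j$.
\end{proof}

\begin{prop}[Optimal datasets]\label{prop:optimal}
Every weighted space satisfies $n^{2/d}Q_n(X)\to J_d^*\,\cV_d^*(q)$.
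\end{prop}

\begin{proof}
Apply Lemma \ref{lem:cuts} to the two companders of Lemma \ref{lem:rearrangement}. With Lemma \ref{lem:cube}, this gives
\begin{equation*}
    e^{-3\varepsilon}J_d^*|C|^{1+2/d}\leq\Qlo(X)\leq\Qup(X)\leq e^{3\varepsilon}J_d^*|C|^{1+2/d}\;.
\end{equation*}
As $\varepsilon\to0$, both ends tend to $J_d^*\,\cV_d^*(q)$.
\end{proof}

\subsection{Uncovered mass of a random dataset}

\begin{prop}[Random datasets]\label{prop:random}
Let $(X,\mu)$ be a weighted space with $\mu(X)=1$, and let $S_n$ consist of $n$ \textit{i.i.d.} samples from $\mu$. Then $n^{2/d}\cR(X,S_n)\to J_d\,\cV_d(q)$ in $L^1$.
\end{prop}

\begin{proof}
For $t>0$, put $r=\sqrt t\,n^{-1/d}$, and call $x$ \textit{uncovered} if $\rho(x,S_n)>r$. Let $H_n(t)$ be the $\mu$-measure of the uncovered points, so that $n^{2/d}\cR(X,S_n)=\int_0^\infty H_n(t)\dd t$.

Fix $t$ and let $b_x=\mu(B(x,r))$. The point $x$ is uncovered with probability $(1-b_x)^n$, and $nb_x\to v_dq(x)t^{d/2}$ at interior points by (F1). By bounded convergence,
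\begin{equation*}
    \bE H_n(t)\longrightarrow h(t):=\int_Xe^{-v_dq(x)t^{d/2}}\dd\mu(x)\;.
\end{equation*}
If $\rho(x,z)>2r$, the balls around $x$ and $z$ are disjoint, so both points are uncovered with probability $(1-b_x-b_z)^n\leq(1-b_x)^n(1-b_z)^n$. The covariance of the two events is thus at most $0$ for such pairs, and it is at most $1$ for the others. Integrating over $x$ and $z$,
\begin{equation*}
    \Var H_n(t)\leq(\mu\otimes\mu)\{(x,z):\rho(x,z)\leq2r\}\longrightarrow0\;.
\end{equation*}
Hence $\bE|H_n(t)-h(t)|\to0$ for every $t$.

Moreover, $\bE H_n(t)\leq e^{-ct^{d/2}}$. This follows from (F2) if $r\leq\diam X$, and $H_n(t)=0$ otherwise. The limit $h(t)$ obeys the same bound, so $\int_0^\infty\bE|H_n(t)-h(t)|\dd t\to0$ by dominated convergence. Finally, the identity $\int_0^\infty e^{-at^{d/2}}\dd t=\Gamma(1+2/d)\,a^{-2/d}$ gives $\int_0^\infty h(t)\dd t=J_d\,\cV_d(q)$.
\end{proof}

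\subsection{Representation gap for equivariant generative models}

The main theorem follows by passing to the quotient, as in \citet{perera}.

\begin{theorem}[Representation gap law]\label{thm:main}
Let $\Omega$ be a compact connected Riemannian manifold without boundary, and let $p$ be a continuous positive probability density on $\Omega$. Let a Lie group $G$ act on $\Omega$ smoothly, freely, properly and isometrically, with $d=\dim\Omega/G\geq1$. Suppose that $\Omega_f=G(\bD)$ for each dataset $\bD$. Then
\begin{equation*}
    \text{(i.i.d.)}\quad n^{2/d}\cR_n\to J_d\,\cV_d(q)\ \text{ in }L^1\;,
    \qquad
    \text{(optimal)}\quad n^{2/d}\cR_n^*\to J_d^*\,\cV_d^*(q)\;,
\end{equation*}
where $q(x)$ is the integral of $p$ over the orbit $x\in\Omega/G$. Both limits are finite and positive. In particular, the ratio of $\cR_n$ to $J_d\,\cV_d(q)\,n^{-2/d}$ tends to $1$ in probability.
\end{theorem}

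\begin{proof}
For such an action, $X=\Omega/G$ is a compact manifold, the projection $\pi:\Omega\to X$ is a fiber bundle, and a unique metric on $X$ makes $\pi$ a Riemannian submersion \citep[Chapter 2]{lee}. The map $\pi$ does not increase lengths. Conversely, every path starting at $\pi(y)$ has a horizontal lift of the same length starting at $y$. Therefore $\rho(y,G(z))=\rho(\pi(y),\pi(z))$.

For a Riemannian submersion, one may integrate first over the fibers and then over the base \citep[Chapter II, Section 5]{sakai}. Hence $\pi$ sends $p\dd y$ to $\mu=q\dd x$. The density $q$ is positive, and it is continuous by local triviality. So $(X,\mu)$ is a weighted space, and
\begin{equation*}
    \cR(\Omega,G(\bD))=\cR(X,\pi(\bD))\;.
\end{equation*}
An \textit{i.i.d.} sample from $p$ projects to an \textit{i.i.d.} sample from $\mu$, so Proposition \ref{prop:random} gives the first limit. Every set of at most $n$ points of $X$ is contained in $\pi(\bD)$ for some $\bD$ of size $n$. Thus $\cR_n^*=Q_n(X)$, and Proposition \ref{prop:optimal} gives the second limit.
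\end{proof}

The trivial group gives the rate $n^{-2/\dim\Omega}$, so symmetry improves the exponent exactly when $d<\dim\Omega$. Equal orbit volumes were never needed. Appendix \ref{app:extensions} removes connectedness and covers the less regular densities that \citet{perera} allow in their Propositions 1 and 2. Appendix \ref{app:link} compares the constants.

\subsection{Consequence for supervised prediction}

The bound for prediction tasks \citep[Theorem 4]{perera} follows by the nearest-input comparison used there. In this setting $\Omega$ is the graph of a target function $y$ on an input manifold $\Omega_\cX$. The gap is computed with a cost $\ell=\rho^2+\ell_\cY$, where $\rho$ is the distance on $\Omega_\cX$.

\begin{corollary}[Conditional gap]
Let $(\Omega_\cX,p,G)$ satisfy the hypotheses of Theorem \ref{thm:main}. Suppose that for each set of training inputs $\bD_\cX$, the model $f$ agrees with $y$ on $G(\bD_\cX)$ and satisfies $\ell_\cY(f(x),f(x'))\leq L\rho(x,x')^2$ for all $x,x'$. Then $\cR_n=O_{\mathbb P}(n^{-2/d})$ and $\cR_n^*=O(n^{-2/d})$.
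\end{corollary}

\begin{proof}
Training on a set that contains $x$ and $x'$ shows that $\ell_\cY(y(x),y(x'))\leq L\rho(x,x')^2$. The cost from $(x,y(x))$ to the graph of $f$ is therefore at most $(1+L)\rho(x,G(\bD_\cX))^2$. Integrate and apply Theorem \ref{thm:main} to $\Omega_\cX$.
\end{proof}

\subsection{Comparison with earlier proofs}

The closest self-contained proof of Proposition \ref{prop:optimal} is that of \citet{kloeckner}. It rests on a combination lemma, which follows the proportion of points in each cell along subsequences, shows that no proportion vanishes, and proves matching upper and lower bounds. A second lemma minimizes over these proportions. The result is then extended in turn to step densities, general Euclidean densities, variable metrics and manifolds. The proof of \citet{iacobelli} takes the Euclidean theorem as given, and still needs an allocation for the upper bound and a subsequence argument for the lower bound.

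Here, Eq.~\ref{eq:transfer} and the greedy packing replace all of these steps. Density and curvature are removed together by the choice of charts. The exponent $d/(d+2)$, which is usually the solution of the allocation problem, appears as the Jacobian $\lambda^d$ in Eq.~\ref{eq:chart}.

\section{Conclusion}

The representation gap law has an elementary proof in both sampling regimes. For optimal datasets, the orbit space is equivalent to a uniform cube of volume $\int q^{d/(d+2)}$, because cutting and reassembling does not affect the leading term. For random datasets, distant points are uncovered with non-positive covariance, so the gap concentrates around its mean. In both cases, the group enters only through the orbit space and the distribution it inherits.

\begin{thebibliography}{99}

\bibitem[Ayd{\i}n(2025)]{aydin}
A.~D. Ayd{\i}n. Asymptotics of the quantization problem on metric measure spaces. arXiv:2503.18779, 2025.

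\bibitem[Bennett(1948)]{bennett}
W.~R. Bennett. Spectra of quantized signals. \textit{Bell System Technical Journal}, 27:446--472, 1948.

\bibitem[Bucklew and Wise(1982)]{bucklewwise}
J.~A. Bucklew and G.~L. Wise. Multidimensional asymptotic quantization theory with $r$th power distortion measures. \textit{IEEE Transactions on Information Theory}, 28:239--247, 1982.

\bibitem[Cohort(2004)]{cohort}
P.~Cohort. Limit theorems for random normalized distortion. \textit{Annals of Applied Probability}, 14:118--143, 2004.

\bibitem[Di~Marco and Iacobelli(2026)]{dimarco}
M.~Di~Marco and M.~Iacobelli. Quantization of measures in Carnot groups. arXiv:2606.09373, 2026.

\bibitem[Gersho(1979)]{gersho}
A.~Gersho. Asymptotically optimal block quantization. \textit{IEEE Transactions on Information Theory}, 25:373--380, 1979.

\bibitem[Graf and Luschgy(2000)]{grafluschgy}
S.~Graf and H.~Luschgy. \textit{Foundations of Quantization for Probability Distributions}. Lecture Notes in Mathematics 1730. Springer, 2000.

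\bibitem[Gruber(2004)]{gruber}
P.~M. Gruber. Optimum quantization and its applications. \textit{Advances in Mathematics}, 186:456--497, 2004.

\bibitem[Hall(1988)]{hall}
P.~Hall. \textit{Introduction to the Theory of Coverage Processes}. Wiley, 1988.

\bibitem[Iacobelli(2016)]{iacobelli}
M.~Iacobelli. Asymptotic quantization for probability measures on Riemannian manifolds. \textit{ESAIM: Control, Optimisation and Calculus of Variations}, 22:770--785, 2016.

\bibitem[Kloeckner(2012)]{kloeckner}
B.~Kloeckner. Approximation by finitely supported measures. \textit{ESAIM: Control, Optimisation and Calculus of Variations}, 18:343--359, 2012. Numbering as in arXiv:1003.1035.

\bibitem[Kraft(1949)]{kraft}
L.~G. Kraft. \textit{A device for quantizing, grouping, and coding amplitude-modulated pulses}. Master's thesis, MIT, 1949.

\bibitem[Krieg and Sonnleitner(2021)]{krieg}
D.~Krieg and M.~Sonnleitner. Function recovery on manifolds using scattered data. arXiv:2109.04106, 2021.

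\bibitem[Kuhlmann and Bucklew(1988)]{kuhlmann}
F.~Kuhlmann and J.~A. Bucklew. Piecewise uniform vector quantizers. \textit{IEEE Transactions on Information Theory}, 34:1259--1263, 1988.

\bibitem[Lee(2018)]{lee}
J.~M. Lee. \textit{Introduction to Riemannian Manifolds}. Second edition. Springer, 2018.

\bibitem[Panter and Dite(1951)]{panterdite}
P.~F. Panter and W.~Dite. Quantization distortion in pulse-count modulation with nonuniform spacing of levels. \textit{Proceedings of the IRE}, 39:44--48, 1951.

\bibitem[Perera et~al.(2026)]{perera}
D.~Perera, V.~Moura, L.~I. Alves dos Santos, M.~F.~C. Haddad, and F.~Figueiredo. Representation gap: Explaining the unreasonable effectiveness of neural networks from a geometric perspective. arXiv:2605.21692, 2026.

\bibitem[Sakai(1996)]{sakai}
T.~Sakai. \textit{Riemannian Geometry}. American Mathematical Society, 1996.

\bibitem[Zador(1982)]{zador}
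P.~L. Zador. Asymptotic quantization error of continuous signals and the quantization dimension. \textit{IEEE Transactions on Information Theory}, 28:139--149, 1982.

\end{thebibliography}

\appendix

\section{Weaker hypotheses}\label{app:extensions}

\subsection{Disconnected manifolds}

If $X$ has several components, declare the distance between different components to be a constant larger than all their diameters. Facts (F1)--(F3) still hold, and so do the proofs of Propositions \ref{prop:optimal} and \ref{prop:random}. The convention does not affect $\cR(X,S)$ once $S$ meets every component. This happens for optimal sets when $n$ is large, and for random sets with probability tending to $1$. Theorem \ref{thm:main} therefore holds for disconnected $\Omega$, with convergence in probability in the \textit{i.i.d.} case.

\subsection{Measurable densities and supports}

In the optimal case without symmetry, \citet{perera} also allow densities that are not continuous or positive, and data sets $\Omega$ that are only measurable subsets of a compact Euclidean region. The next result covers both situations; for the second, take $F=\Omega$ inside a large cube $X$. Its first step is the usual $L^1$ stability argument \citep[Lemma 3.3]{kloeckner}.

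\begin{prop}[Optimal datasets for integrable densities]\label{prop:rough}
Proposition \ref{prop:optimal} holds for every integrable density $q\geq0$ on $X$. It remains true if the points must be chosen in a nonempty measurable set $F$ outside which $q$ vanishes.
\end{prop}

\begin{proof}
We display the density in place of $X$. Fix $\theta\in(0,1)$, and let $k=\lfloor\theta n\rfloor$ and $r=A(n-k)^{-1/d}$. Adding an $(n-k)$-net to an optimal set for another density $q'$ gives $Q_n(q)\leq Q_k(q')+r^2\|q-q'\|_1$. Therefore
\begin{equation*}
    \Qup(q)\leq\theta^{-2/d}\,\Qup(q')+A^2(1-\theta)^{-2/d}\|q-q'\|_1\;.
\end{equation*}
The same holds for $\Qlo$, and with $q$ and $q'$ exchanged. Let $q'\to q$ in $L^1$ through continuous positive densities. Then $\cV_d^*(q')\to\cV_d^*(q)$, since $\int|q^\alpha-q'^{\alpha}|\leq|X|^{1-\alpha}\|q-q'\|_1^\alpha$ for $\alpha=d/(d+2)$. Applying Proposition \ref{prop:optimal} to $q'$ and finally letting $\theta\to1$ proves the first claim.

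For the second claim, only the upper bound is needed, and by continuity of the cost we may choose points in $\overline F$. Let $T$ be the union of an optimal $k$-point set for $q$ and an $(n-k)$-net. Move each point of $T$ to a nearest point of $\overline F$. For $x\in F$, the distance $\rho(x,T)\leq r$ increases by at most $r\eta_r(x)$, where
\begin{equation*}
    \eta_r(x)=\frac1r\sup_{z\in B(x,r)}\rho(z,F)\leq1\;.
\end{equation*}
The new cost is thus at most $Q_k(q)+3r^2\int_F\eta_r\,q\dd x$. If $\eta_r(x)>\eta>0$, then $B(x,2r)\setminus F$ contains a ball of radius $\eta r$. By (F2) for the volume measure, it follows that $\eta_r(x)\to0$ at every Lebesgue density point of $F$, and hence almost everywhere on $F$. The additional cost is $o(n^{-2/d})$ by dominated convergence, and we let $\theta\to1$.
\end{proof}

\section{Link with the original statement}\label{app:link}

\textbf{Constants.} Suppose that all orbits have volume $|G|$, and let $\bar p=q/|G|$ be the average of $p$ over each orbit. The two limits in Theorem \ref{thm:main} become
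\begin{equation*}
    |G|^{1-2/d}J_d\,\cV_d(\bar p)\qquad\text{and}\qquad|G|\,J_d^*\,\cV_d^*(\bar p)\;.
\end{equation*}
The second is the constant in Proposition 5 of \citet{perera}. The first is printed there with the prefactor $|G|$, which needs this correction because the samples follow $q$, whereas $\bar p$ has mass $1/|G|$. As a check, take the uniform flat torus with sides $1$ and $a$, and let $G$ rotate the second factor. The gap does not depend on $a$, and our formula gives $a^{-1}\cdot\frac12\cdot a=\frac12$. Their Theorem 3 leaves the constant unspecified and is unaffected.

\textbf{Concentration.} The proof of their Proposition 3 passes from convergence in distribution of the rescaled distance at one test point to convergence in $L^1$. Uniform integrability yields only convergence of the means at that step. The variance bound in Proposition \ref{prop:random} supplies the missing concentration.

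\section{Limitations}

\textbf{Model assumptions.} As in the original theorem, the identity $\Omega_f=G(\bD)$ is a hypothesis. We do not study when a trained diffusion model satisfies it.

\textbf{Asymptotic regime.} The proof gives no rate of convergence and does not evaluate $J_d^*$. The quantization literature also contains results that we do not need or reprove, such as the limiting distribution of optimal points and the non-compact case.

\textbf{Geometric assumptions.} Freeness of the action cannot simply be dropped in the \textit{i.i.d.} case. For the uniform unit sphere in $\bR^3$ with rotations about an axis, the quotient is $[0,\pi]$ with $q(x)=\frac12\sin x$. Proposition \ref{prop:rough} still gives the optimal law. The mean and variance computations in Proposition \ref{prop:random} also apply, so $\int_0^TH_n(t)\dd t\to\int_0^Th(t)\dd t$ in $L^1$ for every $T$. But here $\int_0^\infty h(t)\dd t=J_1\int_0^\pi q^{-1}\dd x=\infty$, so $n^2\cR_n\to\infty$ in probability.

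\end{document}
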